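# NEARLY INSTANCE-OPTIMAL LEARNING OF HALFSPACES WITH GENERALIZED COMPARISONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the labelling of a finite pool of points of $\mathbb R^d$ by an unknown halfspace, when each query may involve at most two points of the pool. We show that every pool can be labelled deterministically with $O(\log d\cdot\log N)$ generalized comparisons, where $N$ is the number of labellings of that particular pool. Every error-free algorithm needs $\Omega(\log N)$ queries, even if it is randomized and uses arbitrary linear queries. For $n\ge2d$ points our bound is $O(d\log d\,\log(n/d))$, against $O(d^4\log d\,\log n)$ for the best published deterministic tree in this model. It also answers two questions of Kane, Lovett and Moran up to a factor $O(\log d)$. No margin or precision assumption is made.

**Index Terms:** active learning, halfspaces, point location, linear decision trees.

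## 1. Introduction

Active learning seeks to label a large data set by asking few questions. A basic instance consists of a known pool $H\subset\mathbb R^d$ of $n$ points and an unknown vector $x\in\mathbb R^d$. The goal is to compute

$$\big(\operatorname{sign}\langle h,x\rangle\big)_{h\in H}\in\{-,0,+\}^H. \tag{1}$$

In computational geometry, (1) is called point location in an arrangement of hyperplanes.

Labels of pool points alone may require $n$ queries, so richer queries have long been studied [1–7]. A *linear query* returns $\operatorname{sign}\langle q,x\rangle$ for any $q\in\mathbb R^d$. Such a $q$ may be unrelated to any actual example. Kane, Lovett and Moran [6] therefore introduced *generalized comparisons*,

$$\operatorname{sign}\langle \beta h-\beta' h',x\rangle,\qquad h,h'\in H,\quad \beta,\beta'\in\mathbb R. \tag{2}$$

These ask for a label, or whether one example is more than a given number of times as far from the boundary as another. To our knowledge, the published bounds for arbitrary pools in this model are at least cubic in $d$, whereas the counting lower bound is linear.

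We reduce this gap to a single logarithm, for each pool separately. Let $N(H)$ be the number of vectors of $\{-,+\}^H$ that occur in (1).

**Theorem 1.** *For every $d\ge2$ and every finite $H\subset\mathbb R^d\setminus\{0\}$, a deterministic decision tree computes (1) for all $x\in\mathbb R^d$ with $O(\log d\cdot\log N(H))$ generalized comparisons. The implied constant is absolute.*

The theorem counts queries only. Running time is discussed in Section 5.

## 2. Some Counting Facts

Logarithms are in base 2, and $\operatorname{rk}$ denotes rank. Among parallel vectors, one label determines the others. We therefore assume that no two vectors of $H$ are parallel.

Independent vectors can be labelled arbitrarily, and homogeneous halfspaces have VC dimension $d$. Hence

$$N(H)\ge 2^{\operatorname{rk}H},\qquad N(H)\le(en/d)^d\quad\text{if } n\ge d. \tag{3}$$

Choose one input for each labelling, and draw one of these inputs uniformly. A query has three outcomes, so every correct tree has average depth at least $\log_3N(H)$. The same lower bound holds for the expected cost of a zero-error randomized tree with arbitrary linear queries.

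We will compare our cost with $N(H)$ through the following inequality, proved in Appendix C.

**Lemma 1.** *The set $H$ contains at most $N(H)^2$ bases of its span.*

## 3. Existing Point-Location Methods

For arbitrary linear queries, bounds polynomial in $d$ and $\log n$ originate in [1, 2]. Ezra and Sharir [3] obtained $O(d^2\log d\log n)$. Hopkins, Kane, Lovett and Mahajan [7] gave a randomized tree of depth $O(d\log^2d\,\log(n/\delta))$ with error probability $\delta$. They also gave a zero-error tree of expected depth $O(d\log^2d\log n)+d^{1+o(1)}$. Recent work on learning with queries builds on these bounds [8, 9].

Unweighted comparisons are effective under margin or precision assumptions [4, 5], but $\Omega(n)$ of them may be needed already in $\mathbb R^3$ [4]. For generalized comparisons, [6] gives a randomized bound $O(d^3\log d\log n)$ and a deterministic bound $O(d^4\log d\log n)$. By (3), Theorem 1 improves on these two bounds and also on those of [3, 7].

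Most of these methods query a sample and then infer many other labels. We follow the same pattern. Knowing the ratios of the values $|\langle h,x\rangle|$ on a sample of size $O(d)$, to relative accuracy $d^{-O(1)}$, turns out to determine half of the labels. However, the logarithms of these ratios range over an unbounded interval, so binary search cannot measure them. The main task is to extract only the part of this information that is needed.

## 4. The Labelling Procedure

This section has three parts. We first state a result on maximization with an unknown linear term. We then use it to label half of a set. Finally, we choose the sets to be halved so that the total cost adapts to the pool.

### 4.1. Maximization with difference queries

Let $y\in\mathbb R^m$ be unknown. For any vector $z$, write $z_{ij}=z_i-z_j$. A *difference query* asks whether $y_{ij}>t$, for a chosen pair $i\neq j$ and a chosen $t\in\mathbb R$.

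Given a finite nonempty set $A\subset\mathbb Z^m$ and a function $\alpha:A\to\mathbb R$, define the loss

$$L_y(a)=\max_{a'\in A}\big(\alpha(a')+\langle a',y\rangle\big)-\alpha(a)-\langle a,y\rangle .$$

For an integer $D\ge m\ge2$, we consider two conditions.

* **Exchange.** For every $y$, every $a^\star$ with $L_y(a^\star)=0$ and every $a\in A$, the vector $a-a^\star$ is a sum of at most $D$ vectors $r$ of the form $e_j-e_i$. Each of them satisfies $a^\star+r\in A$ and $L_y(a^\star+r)\le L_y(a)+D$.
* **Polynomial form.** There is $\xi\in\mathbb R^D$ such that $\alpha(a)=\log|P_a(\xi)|$ for all $a$. Each $P_a$ is an integer polynomial of degree at most $D$ whose coefficients have $\ell_1$-norm at most $2^D$.

The first condition is an approximate form of the exchange property of valuated matroids [10]. The second puts no bound on the size of $\alpha$, because $\xi$ is arbitrary.

**Theorem 2.** *Under these conditions, a deterministic tree finds $a\in A$ with $L_y(a)\le1$ using $O(m\log D)$ difference queries.*

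The proof is in Appendix A. It scans $y$ from coarse to fine scales and jumps over empty ranges of scales, as in strongly polynomial flow algorithms [11]. The resulting tree may be deep. However, it has only $D^{O(m)}$ leaves, and each path involves only $O(m\log m)$ pairs $(i,j)$. These two properties allow it to be rebalanced.

We need two special cases, verified in Appendix B.

**Lemma 2.**

*(a) Let $v_1,\dots,v_m$ be known vectors spanning $\mathbb R^l$. With $O(m\log m)$ difference queries, one can find a basis $B\subset\{1,\dots,m\}$ that maximizes $|\det(v_b)_{b\in B}|\,2^{-\sum_{b\in B}y_b}$ up to a factor 2.*

*(b) Let $T$ triples $(i,j,t)$ and a number $\zeta>0$ be given. With $O(m\log(m+T))$ difference queries, one can guess the signs of all the numbers $y_{ij}-t$, each guess being correct whenever $|y_{ij}-t|>\zeta$.*

### 4.2. Labelling half of a set

Let $U\subset H$ have rank $k\ge2$. We say that $u$ is *dominated* by $Z\subset U$ at $x$ if there are coefficients $\mu_h$ with

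$$u=\sum_{h\in Z}\mu_hh,\qquad \sum_{h\in Z}|\mu_h|\,|\langle h,x\rangle|\le k\,|\langle u,x\rangle|. \tag{4}$$

Thus $u$ has an expansion with little cancellation. The next lemma, proved in Appendix C, combines maximum-volume bases [12] with sampling in the style of Clarkson [13].

**Lemma 3.** *Let $Z$ consist of $1000k$ independent uniform draws from $U$. With probability at least $1/2$, the set $Z$ dominates at least $3/4$ of $U$ at every $x$.*

Fix such a set $Z$, and put $\eta=1/(4k^2)$ and $\tau=\log(1/\eta)$. The halving procedure is as follows.

1. Query the labels of $Z$. Let $V$ be the span of the elements with label $0$. For each other element, set $y_h=\log|\langle h,x\rangle|$. Since the labels are known, a difference query on $y$ is a generalized comparison.
2. Apply Lemma 2(a) to these elements, viewed in $\operatorname{span}(Z)/V$. Let $B$ be the resulting basis. For $u\in\operatorname{span}Z$, write $u\equiv\sum_{b\in B}\lambda_b(u)\,b\pmod V$.
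3. For each pair $b\ne b'$ in $B$, sort the numbers $t_u=\log|\lambda_{b'}(u)/\lambda_b(u)|$, over the $u\in U\cap\operatorname{span}Z$ for which both coefficients are nonzero. Keep every $\lceil|U|/(4k^2)\rceil$-th number, and call it a *quantile* of the pair.
4. Apply Lemma 2(b) to $(y_b)_{b\in B}$ with $\zeta=\eta/4$. Use all triples $(b,b',q+s\eta/4)$, where $q$ is a quantile of $(b,b')$, $s\in\mathbb Z$ and $|s\eta/4|\le\tau+1$.

Steps that involve at most one coordinate need no query.

**Proposition 1.** *This procedure uses $O(k\log k)$ generalized comparisons. For every $x$, its answers determine the labels of at least half of $U$.*

The proof is in Appendix B.

### 4.3. Adapting to the pool

We halve the dense parts of the pool first, using the principal partition of its matroid [14]. For $t>0$, let

$$\varphi_t(X)=|X|-t\operatorname{rk}X .$$

This function is supermodular, so it has a smallest maximizer over the subsets of $U$. Denote it by $C_t(U)$. We use three properties.

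* We have $\operatorname{rk}C_t(U)\le|C_t(U)|/t$, because $\varphi_t(\emptyset)=0$.
* The set $C_t(U)$ is empty if and only if $|X|\le t\operatorname{rk}X$ for all $X\subset U$.
* If $U'\subset U$ and $t'\ge t$, then $C_{t'}(U')\subset C_t(U)$.

To check the last one, call the two sets $C'$ and $C$. Since $\varphi_t(C\cup C')\le\varphi_t(C)$, supermodularity gives $\varphi_t(C\cap C')\ge\varphi_t(C')$. The same inequality then holds for $\varphi_{t'}$. Minimality of $C'$ yields $C'\subset C$.

*Proof of Theorem 1.* Let $U$ be the set of points not yet labelled. Choose $J\ge1$ with $2^{J+1}\ge n$. For $j=J,\dots,1$, apply Proposition 1 to $C_{2^j}(U)$ repeatedly, updating $U$, until this set is empty. Whenever it is nonempty, it contains two nonparallel vectors and so has rank at least 2. At the end, at most $2\operatorname{rk}H$ points remain, and we query their labels.

Let $R_j=\operatorname{rk}C_{2^j}(H)$, so that $R_{J+1}=0$. At the start of stage $j$, every $X\subset U$ satisfies $|X|\le2^{j+1}\operatorname{rk}X$. The first set processed in this stage therefore has at most $2^{j+1}R_j$ elements. Each later set is contained in the unlabelled part of the previous one, so the sizes at least halve. Their ranks sum to at most $4R_j$. The total number of queries is thus

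$$O\Big(\log d\,\sum_{j=1}^JR_j\Big)+2\operatorname{rk}H. \tag{5}$$

We now count bases. Put $C=C_{2^j}(H)$, and let $I\subset C$ be independent. Comparing $\varphi_{2^j}$ on $C$ and on $C\cap\operatorname{span}I$ gives

$$|C\setminus\operatorname{span}I|\ge2^j(R_j-|I|).$$

With $s=R_j-R_{j+1}$, each basis of $C_{2^{j+1}}(H)$ therefore has at least $2^{js}s!$ ordered extensions to a basis of $C$. It has at least $2^{js}$ unordered ones.

Make these choices for $j=J,\dots,1$, and complete the result to a basis of $H$. The choices can be recovered by intersecting this basis with the sets $C_{2^j}(H)$. Lemma 1 then gives

$$\sum_{j=1}^JR_j=\sum_{j=1}^Jj\,(R_j-R_{j+1})\le2\log N(H).$$

Combining this with (3) and (5) proves the theorem. $\square$

## 5. Consequences

**Distribution-free learning.** Let $0<\varepsilon\le1/2$. A halfspace consistent with $O((d/\varepsilon)\log(1/\varepsilon))$ random examples has error at most $\varepsilon$ with probability at least $1-2^{-d}$ [15]. Theorem 1 labels these examples with $O(d\log d\,\log(1/\varepsilon))$ generalized comparisons. Affine halfspaces are covered by appending a constant coordinate.

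**Derandomization.** Open Problem 2 of [6] asks whether, for every $H$, a zero-error randomized linear decision tree of expected depth $R$ can be replaced by a deterministic tree of depth $O(R)$. The derandomization in [6] loses a factor $d$. Since $R\ge\log_3N(H)$, Theorem 1 gives depth $O(R\log d)$ for every $H$, using only queries of the form (2).

**Finite families of query types.** In [6], a *gadget* is any map $(\mathbb R^d)^t\to\mathbb R^d$ that is applied to pool points to form a query. Open Problem 1 there asks whether finitely many gadgets, depending only on $d$, give depth logarithmic in $n$, ideally $O(d\log n)$.

In one halving call, each query is determined by the sample, the $O(d^4)$ points defining the quantiles, and some discrete data. These data are the rank, the list lengths and the earlier answers in that call. For fixed $d$ they take finitely many values. One gadget per value therefore gives depth $O(d\log d\log n)$.

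**Running time.** We do not know how to construct the tree of Theorem 2 efficiently. For integer pools, Appendix B gives an efficient substitute.

**Proposition 2.** *Suppose that $H$ has integer coordinates of absolute value at most $2^p$, with $p\ge1$. A zero-error algorithm computes (1) in expected time polynomial in $n,d,p$, using an expected $O(\log(dp)\cdot\log N(H))$ generalized comparisons.*

## 6. Conclusions

On every pool, deterministic queries involving two points come within a factor $O(\log d)$ of the best zero-error randomized algorithm with arbitrary linear queries. We have not determined the smallest possible factor, and our answers to the two questions of [6] carry the same loss. Reducing it, and removing the dependence on $p$ from Proposition 2, are natural next steps.

## A. Derivation of the Maximization Procedure

This appendix proves Theorem 2. We build a finite tree with few leaves and few pairs on each path, and then apply Lemma 4 of Appendix C.

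### A.1. Centers and invariant

For each $y$, fix a maximizer $a^\star(y)$. A *move* from $i$ to $j$ at $y$ is a vector $r=e_j-e_i$ such that $a^\star(y)+r\in A$. Its *cost* is

$$L_y(a^\star(y)+r)=y_{ij}-\big[\alpha(a^\star(y)+r)-\alpha(a^\star(y))\big]\ \ge 0. \tag{6}$$

Let $\Gamma(y,t)$ be the multigraph on $\{1,\dots,m\}$ with one edge for each move of cost at most $t$. The exchange condition implies

$$L_y(a)\le t-D\ \Longrightarrow\ a\text{ and }a^\star(y)\text{ have equal sums on each component of }\Gamma(y,t). \tag{7}$$

It also implies $|A|\le(2D+1)^m$, and $\|a-a'\|_1\le4D$ for all $a,a'\in A$.

Fix a minimum-cost spanning forest of $\Gamma(y,\infty)$. Define the *center* $c(y)\in\mathbb R^m$ as follows. It vanishes at the smallest index of each tree, and on each forest edge $c_{ij}(y)$ equals the bracket in (6).

If $i$ and $j$ are connected in $\Gamma(y,t)$, every edge of the forest path between them has cost at most $t$. In that case

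$$|y_{ij}-c_{ij}(y)|\le mt. \tag{8}$$

The center is determined by $a^\star(y)$ and an oriented forest. It therefore takes at most $|A|(2m)^m=D^{O(m)}$ values.

Let $G$ be the finite set of sums of at most $4m$ terms $\pm\alpha(a)$. Each $c_{ij}(y)$ is such a sum with at most $2m$ terms. Let $M$ be the power of two in $[32D^3,64D^3)$, and let $\theta_0$ be the power of two in $[4D,8D)$. A *level* is a power of two $\theta\ge\theta_0$.

At each node of the tree, $K$ denotes the set of inputs consistent with the answers. We also maintain a partition of $\{1,\dots,m\}$ into *classes*. The *profile* of $a$ is the list of its sums over the classes. A *link* is a pair of consecutive elements of a class, in the natural order.

The invariant $\mathcal I(\theta)$ has two parts.

* **(I1)** All $a\in A$ satisfying $L_y(a)\le\theta$ for some $y\in K$ have the same profile.
* **(I2)** If $y,y'\in K$ and $i,j$ are in the same class, then $|y'_{ij}-c_{ij}(y)|\le M\theta$.

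Initially there is a single class. Then $\mathcal I(\infty)$ holds, since all elements of $A$ have the same total sum.

To *read* $y_{ij}$ at level $\theta$ on a bounded interval means to ask whether $y_{ij}>t$ for every multiple $t$ of $\theta/M$ in that interval.

### A.2. Refinement from $\mathcal I(2\theta)$ to $\mathcal I(\theta)$

For each link $(i,j)$, read $y_{ij}$ at level $\theta$ on the convex hull of $\{y_{ij}:y\in K\}$. This interval is bounded by (I2).

Afterwards, for any $y,y'\in K$, the entries of $y-y'$ vary by at most $m\theta/M$ within each class. If $a$ and $a'$ have the same profile, it follows that

$$|\langle a-a',y-y'\rangle|\le4Dm\theta/M\le\theta/(8D).$$

All maximizers have the common profile of (I1). Thus every $a$ with this profile satisfies

$$|L_y(a)-L_{y'}(a)|\le\theta/(8D)\qquad(y,y'\in K). \tag{9}$$

Choose $\hat y\in K$, and take the components of $\Gamma(\hat y,3\theta/2)$ as the new classes. They refine the old classes, because moves of cost at most $2\theta$ preserve the old profile.

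*Proof of (I1).* Suppose that $L_y(a)\le\theta$ with $y\in K$. By (9) and $D\le\theta/4$, we have $L_{\hat y}(a)\le3\theta/2-D$. By (7), $a$ has the same new profile as $a^\star(\hat y)$.

*Proof of (I2).* Consider a move from $i$ to $j$ at $\hat y$ of cost at most $3\theta/2$, and let $y\in K$. By (9), both $a^\star(\hat y)$ and $a^\star(\hat y)+e_j-e_i$ have loss at most $2\theta-D$ at $y$. By (7), they have equal sums on each component of $\Gamma(y,2\theta)$. Hence $i$ and $j$ lie in the same component.

Each new class is therefore contained in a component of $\Gamma(y,2\theta)$. For $i,j$ in such a class and $y'\in K$, (8) gives

$$|y'_{ij}-c_{ij}(y)|\le m\theta/M+2m\theta\le M\theta .$$

### A.3. Jump from $\mathcal I(\Theta)$ to $\mathcal I(\theta)$

Assume that either $\Theta=\infty$, or $\mathcal I(\Theta)$ has just been obtained by refinement. Let $\theta\le\Theta/2$ be a level such that

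$$\text{no } g\in G\text{ satisfies }\theta<|g|\le3M\Theta. \tag{10}$$

The classes at the start of the jump are called *old*.

**A common center.** Choose $\hat y\in K$. Let $\bar c$ be $c(\hat y)$ with each entry rounded down to a multiple of $\theta$. For $y\in K$, put $w=y-\bar c$.

If $i,j$ are in the same old class, then $c_{ij}(y)-c_{ij}(\hat y)$ belongs to $G$. By (I2), its absolute value is at most $2M\Theta$. By (10), it is at most $\theta$, and so

$$|\bar c_{ij}-c_{ij}(y)|\le2\theta. \tag{11}$$

Next, consider a move from $i$ to $j$ at $y$ of cost $\kappa\le\Theta$. By (I1), it stays within an old class. Let $g$ be the bracket in (6) minus $c_{ij}(\hat y)$. Then $g\in G$, and

$$|g|=|y_{ij}-c_{ij}(\hat y)-\kappa|\le(M+1)\Theta .$$

Thus $|g|\le\theta$ by (10), which gives

$$|\kappa-w_{ij}|\le2\theta. \tag{12}$$

**Splitting the classes.** Put $\Lambda=12m\theta$. Read each link $(i,j)$ at level $\theta$ on $\bar c_{ij}+[-\Lambda,\Lambda]$, and do the same whenever a new link appears. A link is *short* if $w_{ij}\in(-\Lambda,\Lambda]$, and *long* otherwise. While some class has $\nu\ge1$ long links, split it as follows.

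1. List the $2\nu$ endpoints of its long links, with multiplicity. Find an endpoint $p$ whose value $w_p$ is a median of the list. Linear-time selection [16] does this with $O(\nu)$ queries of the form $y_{ij}>\bar c_{ij}$.
2. Removing the long links cuts the class into $\nu+1$ pieces. In each piece not containing $p$, choose an index $q$. Read $y_{qp}$ at level $\theta$ on $\bar c_{qp}+[-(m+1)\Lambda,(m+1)\Lambda]$.
3. For each $i$ in the class, either $w_{ip}$ is now confined to an interval of length at most $\theta$, or it has known sign and $|w_{ip}|>\Lambda$. The possible values of $|w_{ip}|$ thus meet at most one of the $m+1$ intervals $[6s\theta,6s\theta+4\theta]$, $s=0,\dots,m$. Choose one of these intervals, $[\rho,\rho+4\theta]$, that is met for no $i$.
4. Split the class into the parts $\{w_{ip}<-\rho-4\theta\}$, $\{|w_{ip}|<\rho\}$ and $\{w_{ip}>\rho+4\theta\}$, omitting empty ones. These parts are determined by the answers.

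Since $2\rho\le\Lambda$, every long link has an endpoint outside the middle part. By the choice of $p$, each outer part contains at most $\nu$ of the listed endpoints. An index is listed at most twice. Consequently,

$$\text{each part misses at least }\nu/2\text{ indices of the class.} \tag{13}$$

The split is therefore proper, and the loop terminates. At the end, all links are short. Within an old class, the new classes are ordered by their $w$-values, with gaps larger than $4\theta$. This order is the same for all $y\in K$.

*Proof of (I2).* Since the links are short, (11) gives $|y'_{ij}-c_{ij}(y)|\le m\Lambda+2\theta\le M\theta$ within each new class.

*Proof of (I1).* Suppose that $L_y(a)\le\theta$ with $y\in K$. Then $a-a^\star(y)$ is a sum of moves of cost at most $2\theta\le\Theta$. By (12), each has $|w_{ij}|\le4\theta$, so it stays within a new class. Hence $a$ and $a^\star(y)$ have the same new profile.

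It remains to compare $a^\star(y)$ and $a^\star(y')$ for $y,y'\in K$. We have $L_y(a^\star(y'))+D\le\Theta$. This is trivial if $\Theta=\infty$, and otherwise follows from (9) at level $\Theta$. Thus $a^\star(y')-a^\star(y)$ is a sum of moves at $y$ of cost at most $\Theta$.

Costs are nonnegative, so (12) gives $w_{ij}\ge-2\theta$ for each of these moves. None of them goes from a lower new class to a higher one. Hence, if $X$ is a union of the highest new classes in an old class,

$$\sum_{i\in X}a_i^\star(y')\le\sum_{i\in X}a_i^\star(y).$$

Exchanging $y$ and $y'$ gives equality. The two profiles therefore coincide.

### A.4. Schedule and size of the tree

Let $\mathcal S$ consist of $\theta_0$ and of all levels $\theta$ for which some $g\in G$ satisfies $\theta<|g|\le6M\theta$. Lemma 5 of Appendix C gives $|\mathcal S|=D^{O(1)}$.

We process $\mathcal S$ in decreasing order. Let $\Theta$ be the last level processed, initially $\infty$, and let $\theta'$ be the next one.

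* If $\Theta=2\theta'$, refine to $\mathcal I(\theta')$.
* Otherwise, no level from $2\theta'$ to $\Theta/2$ belongs to $\mathcal S$. Hence (10) holds with $\theta=2\theta'$. Jump to $\mathcal I(2\theta')$, and then refine to $\mathcal I(\theta')$.

After the last refinement, output $a^\star(\hat y)$ for some $\hat y\in K$. By (9), its loss is at most $\theta_0/(8D)\le1$.

**Number of leaves.** Consider a query $y_{ij}>t$ on the path of an input $y$. For some $\theta\in\mathcal S\cup2\mathcal S$, its threshold satisfies

$$t\in(\theta/M)\mathbb Z,\qquad|t-c_{ij}(y)|\le2M\theta. \tag{14}$$

In a refinement, this follows from (I2) at level $2\theta$. In a jump, it follows from (11) and $(m+1)\Lambda+2\theta\le2M\theta$.

For a fixed center, (14) describes $D^{O(1)}$ affine hyperplanes of $\mathbb R^m$. They produce $D^{O(m)}$ patterns of answers. Two inputs with the same center and the same pattern follow the same path. There are $D^{O(m)}$ centers, so there are $D^{O(m)}$ reachable leaves.

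**Number of pairs.** When a class is split, let $s$ be the number of its indices outside a largest part. The split creates at most $2s$ new links: at most $s$ in that largest part, and at most $s$ in the others. In a jump, it also involves $O(\nu)$ other pairs, and $\nu\le2s$ by (13).

An index counted in $s$ moves to a class of at most half the size. The numbers $s$ therefore sum to at most $m\log m$ along any path. Each path thus involves $O(m\log m)$ distinct pairs.

Lemma 4 now gives an equivalent tree of depth $O(m\log m+m\log D)=O(m\log D)$. $\square$

## B. Proofs of Lemma 2 and Propositions 1–2

### B.1. Lemma 2

(a) Let $A=\{-\mathbf 1_B:B\text{ a basis}\}$ and $\alpha(-\mathbf 1_B)=\log|\det B|$, and take $D=m^2$. The polynomial form holds with $\xi$ the list of coordinates of the $v_i$.

Let $B^\star$ be optimal, let $B$ be another basis, and let $i\in B^\star\setminus B$. The Grassmann–Plücker identity reads

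$$\det B^\star\det B=\sum_{j\in B\setminus B^\star}\pm\det(B^\star-i+j)\det(B-j+i).$$

Taking the largest term, we find $j$ such that both exchanged sets are bases and

$$L_y(B^\star-i+j)+L_y(B-j+i)\le L_y(B)+\log m .$$

Both losses on the left are nonnegative. Replace $B$ by $B-j+i$ and repeat, at most $m$ times, until $B^\star$ is reached. This decomposes the difference of the two bases into single exchanges from $B^\star$. Each has loss at most $L_y(B)+m\log m$, where $B$ is the initial basis. Theorem 2 therefore applies.

(b) After rescaling $y$ and the thresholds, assume that $\zeta=1$. Write the triples as $(i_f,j_f,t_f)$. To each $\sigma\in\{0,1\}^T$, associate the vector $\sum_f\sigma_f(e_{i_f}-e_{j_f})$ and the offset $-\sum_f\sigma_ft_f$. Its score is then $\sum_f\sigma_f(y_{i_fj_f}-t_f)$.

Let $A$ be the set of these vectors, and let $\alpha(a)$ be the largest offset associated with $a$. Take $D=m+T$. The polynomial form holds with $\xi_f=2^{-t_f}$ and monomials $P_a$.

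Represent $a^\star$ and $a$ by strings that attain their offsets. Flipping one bit of the optimal string lowers its score by a nonnegative amount. Over the bits where the two strings differ, these amounts sum to $L_y(a)$. This proves the exchange condition.

Theorem 2 yields a string whose score is within 1 of the optimum. Every bit with $|y_{i_fj_f}-t_f|>1$ is then correct. $\square$

### B.2. Proposition 1

There are $O(k)$ coordinates and $k^{O(1)}$ triples, so the query bound follows from Lemma 2.

Let $x'$ be any input giving the same answers as $x$, and let $y'$ be its vector of logarithms. Both inputs vanish on $V$ and have the same signs on $B$.

Fix a pair $(b,b')$, and consider the segment from $y_{bb'}$ to $y'_{bb'}$. Suppose that it is longer than $\eta$ and comes within distance $\tau$ of a quantile. Then it contains a threshold of Step 4 at distance more than $\eta/4$ from both endpoints. The common guess for this threshold would be wrong for one of the two inputs, contradicting Lemma 2(b).

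Hence the segment either has length at most $\eta$, or stays at distance more than $\tau$ from all quantiles.

The quantiles cut $\mathbb R$ into open intervals. Call $u$ *exceptional* if, for some pair $(b,b')$, the numbers $t_u$ and $y_{bb'}$ lie in the same open interval. This does not depend on $x'$. Each pair accounts for at most $|U|/(4k^2)$ exceptional points, so there are at most $|U|/4$ in all.

By Lemma 3, at least half of $U$ is dominated at $x$ and not exceptional. Let $u$ be such a point. If $u\in V$, its label is $0$ for both inputs. Otherwise, put

$$z_b=|\lambda_b(u)\langle b,x\rangle|,\qquad z'_b=|\lambda_b(u)\langle b,x'\rangle|.$$

For two nonzero terms we have $\log(z_b/z_{b'})=y_{bb'}-t_u$, and similarly for $z'$. The preceding discussion therefore shows that

$$\log\frac{z_b}{z_{b'}}\text{ and }\log\frac{z'_b}{z'_{b'}}\text{ differ by at most }\eta,\text{ or both exceed }\tau,\text{ or both are below }-\tau. \tag{15}$$

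By Step 2 and Cramer's rule, $|\lambda_b(h)\langle b,x\rangle|\le2|\langle h,x\rangle|$ for all $h\in Z$ and $b\in B$. Together with (4), this gives $z_b\le2k|\langle u,x\rangle|$ for all $b$.

Choose $b_0$ maximizing $z_b$. Since $z_b/z_{b_0}\le1$ and $2^\eta-1\le\eta=2^{-\tau}$, (15) implies

$$|z_b/z_{b_0}-z'_b/z'_{b_0}|\le\eta\qquad(b\in B).$$

Summing with the common signs of the terms, we obtain

$$\left|\frac{\langle u,x\rangle}{z_{b_0}}-\frac{\langle u,x'\rangle}{z'_{b_0}}\right|\le k\eta<\frac1{2k}\le\frac{|\langle u,x\rangle|}{z_{b_0}} .$$

Thus $u$ has the same label for every $x'$ consistent with the answers. $\square$

### B.3. Proposition 2

Draw $Z$ at random and perform Step 1. Let $m=O(k)$ be the number of its elements with nonzero label. Sort their values $y_h$. By binary search, either determine each consecutive gap to within $\eta/m$, or certify that it exceeds

$$W=\tau+d(p+\log d).$$

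This costs $O(k\log(dp))$ queries. The weights in (2) can be taken to be powers of $1+\eta/(2m)$, which have polynomial bit length.

For the analysis only, let $B$ be an exact maximizer in Step 2. Each $t_u$ is the logarithm of the absolute ratio of two nonzero integer minors, so $|t_u|\le d(p+\log d)$. For two consistent inputs, the values of $y_{bb'}$ either differ by at most $\eta$, or have the same sign and absolute values above $W$. Hence (15) holds for every $u\in U\cap\operatorname{span}Z$. As in Appendix B.2, all dominated points have determined labels.

By Lemma 3, at most two attempts are needed on average to halve the set. The determined labels can be found by linear programming. The sets $C_t(U)$ can be found by submodular minimization [14]. The analysis of Section 4.3 then applies with $\log(dp)$ in place of $\log d$. $\square$

## C. Technical Lemmas

We first prove the two lemmas used in Appendix A, and then Lemmas 1 and 3. The first is a weighted halving argument in the spirit of Fredman [17].

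**Lemma 4.** *Consider a finite decision tree with $N_0$ leaves. Each node asks whether $z>t$, where $z$ is a real function of the input and $t\in\mathbb R$. Suppose that each path involves at most $E$ distinct functions. Then the leaf of the input can be found with $O(E+\log N_0)$ queries of the same form.*

*Proof.* For each leaf and each function on its path, keep the strongest constraint $z>a$ and the strongest constraint $z\le b$, when present. This gives at most $2E$ constraints per leaf. A constraint is *confirmed* once it follows from a single answer received on the same function. A leaf is *discarded* once such an answer contradicts one of its constraints.

Keep a pointer in the original tree. Move it down whenever the query at its node is decided by a single earlier answer on the same function. Give each undiscarded leaf below the pointer the weight $2^u$, where $u$ is its number of unconfirmed constraints. The total weight $\Phi$ starts at no more than $4^EN_0$ and never increases. It remains at least 1, because of the true leaf.

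Suppose that the pointer stops at a query $z>t$. Every leaf under the positive child has an unconfirmed constraint $z>a$ with $a\ge t$. Every leaf under the negative child has an unconfirmed constraint $z\le b$ with $b\le t$.

Take the heavier child, and query $z$ at a weighted median of the thresholds of these constraints. One answer confirms the constraint for leaves of total weight at least $\Phi/4$. The other discards leaves of total weight at least $\Phi/4$. In both cases, $\Phi$ is multiplied by at most $7/8$. At most $\log_{8/7}(4^EN_0)$ queries are therefore made. $\square$

The next lemma is a polynomial analogue of Goemans' bound on geometric sequences of subset sums (see [18]). Its proof uses the pigeonhole argument of Siegel's lemma.

**Lemma 5.** *Let $G$ be as in Appendix A.1. Only $O(D\log D)$ integers $\ell\ge0$ satisfy $2^\ell\le|g|<2^{\ell+1}$ for some $g\in G$.*

*Proof.* Put $\Delta=4D^2$. Each $g\in G$ equals $\log|P(\xi)/Q(\xi)|$ for integer polynomials $P,Q$ that are nonzero at $\xi$. Their degrees are at most $\Delta$, and their coefficient $\ell_1$-norms are at most $2^\Delta$.

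Suppose that $g_1,\dots,g_s\in G$ satisfy $|g_1|>s$ and $|g_{i+1}|\ge2|g_i|$. By induction, $|g_i|-\sum_{j<i}|g_j|\ge|g_1|$. The sums over distinct subsets therefore differ by more than $s$.

Let $P_i,Q_i$ represent $g_i$. For $I\subset\{1,\dots,s\}$, define

$$F_I=\prod_{i\in I}P_i\prod_{i\notin I}Q_i .$$

Any two of the $2^s$ nonzero numbers $|F_I(\xi)|$ differ by a factor larger than $2^s$. In a nontrivial combination of the $F_I(\xi)$ with coefficients in $\{-1,0,1\}$, the largest term thus exceeds all the others together. Hence the $2^{2^s}$ sums of subfamilies of $(F_I)$ are distinct polynomials.

Each of these sums is specified by at most $(s\Delta+1)^D$ integer coefficients, of absolute value at most $2^{s+s\Delta}$. Therefore

$$2^s\le(s+s\Delta+2)(s\Delta+1)^D .$$

This inequality fails for some $s=O(D\log D)$.

For this $s$, fewer than $2s$ of the integers $\ell$ in the statement satisfy $2^\ell>s$. Otherwise, taking every second one would give a sequence $g_1,\dots,g_s$ as above. At most $1+\log s$ other values of $\ell$ remain. $\square$

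*Proof of Lemma 1.* Let $r=\operatorname{rk}H$. A *flag* is a chain $\emptyset=F_0\subset\dots\subset F_r=H$ with $\operatorname{rk}F_i=i$ and $F_i=H\cap\operatorname{span}F_i$. Each ordered basis generates one flag, and a given flag is generated by $\prod_i|F_i\setminus F_{i-1}|$ ordered bases. It suffices to show that this product is at most $N(H)$, and that there are at most $r!\,N(H)$ flags.

For the first claim, take $v$ orthogonal to $F_{i-1}$ but not to $F_i$. In each open cell of $F_{i-1}$, take a generic point $x$. No two pool vectors are parallel, so the line $x+\mathbb Rv$ crosses the hyperplanes of $F_i\setminus F_{i-1}$ at distinct points. Hence

$$N(F_i)\ge(1+|F_i\setminus F_{i-1}|)\,N(F_{i-1}).$$

For the second claim, order $H$ linearly. A *broken circuit* is a minimal dependent set with its least element removed. By the theorems of Whitney and Zaslavsky (see [19]), $N(H)$ equals the number of subsets of $H$ that contain no broken circuit.

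A flag is determined by the sequence $b_i=\min(F_i\setminus F_{i-1})$. Suppose that $\{b_1,\dots,b_r\}$ contains a broken circuit $X$, obtained by removing $h$. Let $b_i$ be the element of $X$ with largest index $i$. Then $h\in F_i\setminus F_{i-1}$ and $h<b_i$, a contradiction. The sequence is therefore an ordering of one of at most $N(H)$ sets. $\square$

*Proof of Lemma 3.* We first show that, for every $x$, some independent subset of $Z$ dominates all of $Z$. Let $V$ be the span of the elements orthogonal to $x$, and choose a basis of $V$ among them. Add a basis $B\subset Z$ of $\operatorname{span}(Z)/V$ that maximizes $|\det B|/\prod_{b\in B}|\langle b,x\rangle|$. By Cramer's rule, in the expansion of any $h\in Z$, each term contributes at most $|\langle h,x\rangle|$ to the sum in (4). There are at most $k$ terms.

We use the following $\varepsilon$-net bound [15]. Suppose that a family of sets has at most $\Pi$ traces on any $2s$ points, with $s\ge8/\varepsilon$. Then $s$ independent draws miss some member of measure larger than $\varepsilon$ with probability at most $2\Pi\,2^{-\varepsilon s/2}$.

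Fix at most $k$ positions in the sample, and condition on their vectors, assumed linearly independent. For $u$ in their span, let $\lambda(u)$ be its coordinate vector. For a given $x$, failure of (4) is the conjunction of two strict homogeneous linear inequalities in $(\lambda(u),|\lambda(u)|)$, a vector of dimension at most $2k$. Points outside the span are never dominated.

As $x$ varies, the sets of undominated points therefore have at most $(es/k)^{4k}$ traces on $2s$ points, by Sauer's lemma. Apply the net bound with $\varepsilon=1/4$ to $s=999k$ of the remaining draws. There are at most $(1000e)^k$ choices of positions, so the total failure probability is at most

$$2\,(1000e)^{5k}\,2^{-999k/8}\le1/2 .$$

Outside this event, any independent subset of $Z$ that dominates $Z$ at some $x$ also dominates $3/4$ of $U$ at that $x$. The first paragraph provides such a subset for every $x$. $\square$
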